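# The Memory Needed for Exponentially Consistent Statistical Sequence Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou's low complexity tests for statistical sequence matching store the type of every sequence, or every sample. We determine how far this storage can be reduced for randomized one-pass tests that are told the time for free. Let $N$ be the sample size parameter, and let the number of matches be known. No fixed-length test with $o(N)$ states is exponentially consistent, and neither is any sequential test with $o(\log N)$ states and expected stopping time at most $N$. Both thresholds are sharp. On finite alphabets, $\omega(N)$ states retain at least half the exponent of Zhou's fixed-length test, and $\omega(\log N)$ states attain the optimal sequential exponent. Both converses follow from one inequality for finite-state tests.

We also treat databases of at most $M$ sequences, with a fixed finite alphabet, a fixed separation, a fixed small target exponent and $N\ge M^3$. The number of bits needed has order $M+\log N$ for fixed-length tests. For sequential tests it has order $\log M+\log\log N$ if the number of matches is fixed and known, and $M+\log\log N$ if it is unknown. These orders are tight up to a factor $\log\log M$ in the term $M$.

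## I. Introduction

In statistical sequence matching, two databases contain i.i.d. sequences with unknown distributions. A test must find the pairs of sequences, one from each database, that share a distribution. Unnikrishnan [2] introduced the problem. Error exponents were derived in [2], [3] for fixed-length tests and in [4] for sequential tests, by comparing all possible matchings.

Zhou [1] replaced this comparison by sorting or thresholding pairwise scores, and showed that the error probabilities still decay exponentially. The results of [1] are achievability bounds. That paper closes by asking for converses, in particular to decide whether the benefit of sequentiality is general.

We prove such converses for memory. With $M_1+M_2$ sequences on an alphabet $\mathcal X$, the types used in [1] occupy about $(M_1+M_2)(|\mathcal X|-1)\log_2N$ bits. For continuous sequences, the tests of [1] keep every sample. We show that the leading term can be lowered to $\log_2N$ bits for fixed-length tests and to $\log_2\log N$ bits for sequential tests, and no further.

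### A. Main Contributions

Our main tool is Theorem 1. Suppose that a $W$-state test reads $n$ observations and distinguishes two laws with bounded likelihood ratio, with error probabilities $\delta\le1/2$ and $\delta'$. Then
$$\log\frac n\delta\cdot\log\frac1{4\delta'}\le O(nW).$$
A fixed-length test must make both errors exponentially small, which forces $W=\Omega(N)$. A sequential test may postpone its decision, which corresponds to constant $\delta$. The factor $\log n$ then forces $W=\Omega(\log N)$.

Theorems 2 and 3 give tests that meet both thresholds up to an arbitrarily slowly growing factor. Between the thresholds, no fixed-length test is exponentially consistent, while on finite alphabets a sequential test attains the best exponent possible with unlimited memory. Theorem 5 treats an unknown number of matches under the separation conditions of [1].

Theorems 4 and 6 track the size $M$ of the larger database. Under the assumptions in the abstract, the number of bits has the following order, up to a factor $\log\log M$ in the term $M$.

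| | Known number of matches | Unknown number of matches |
|---|---|---|
| Fixed-length | $M+\log N$ | $M+\log N$ |
| Sequential | $\log M+\log\log N$ | $M+\log\log N$ |

For memory, then, the benefit of sequentiality and the sequential penalty for not knowing the number of matches do not depend on the choice of tests.

### B. Related Studies

Our model is Cover's time-varying finite memory [5], in which four states already make the error of a binary test vanish. Time-invariant machines are studied in [6], [7], and [8] is a survey.

The closest converse is due to Tay, Tsitsiklis and Win [9]. In the equivalent language of tandem networks, they showed that the Bayesian error decays subexponentially when the message alphabet is fixed. Theorem 1 assumes a bounded likelihood ratio, but it allows the memory to grow and covers the case where only one error is small. We are not aware of an earlier bound of this form.

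Deterministic worst-case approximate counting with a clock needs $\Omega(\log n)$ bits [10], [11]. Our proof borrows from Wang [11] the idea of averaging a potential over thresholds. The $\Omega(M)$ bounds use Shamir's hide-and-seek argument [12]. Our tests use the Boyer–Moore majority counter [13] and a propose-and-confirm structure like that of Yamamoto and Itoh [14].

### C. Organization for Rest of the Paper

Section II defines the model. Sections III and IV state the results for known and unknown numbers of matches, and Sections V and VI prove them. Section VII lists what remains open.

## II. Problem Formulation

### Notation

Logarithms are natural unless a base is shown. We write $D$ for KL divergence, $\mathrm{TV}$ for total variation distance and $h$ for binary entropy. The alphabet $\mathcal X$ is either $\mathbb R$ or a finite set with at least two symbols.

### A. Case of Known Number of Matches

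*1) System Model:* Fix $M_1\ge M_2\ge K\ge1$ with $M_1\ge2$, and positive integers $\alpha,\beta$. A *tuple* $\theta=(P_1,\dots,P_{M_1},Q_1,\dots,Q_{M_2})$ lists the generating distributions, which are distinct within each database. Its matching $\mathcal A(\theta)=\{(i,j):P_i=Q_j\}$ has $K$ elements. At each time step, the test receives $\alpha$ symbols from every $P_i$ and $\beta$ symbols from every $Q_j$. All symbols are independent.

A *$W$-state test* has $W$ states, each labeled by a decision, which is a set of pairs. The initial state $S_0$ is fixed. The state $S_t$ is a randomized function of $t$, $S_{t-1}$ and the symbols received at time $t$. Neither the clock nor the computation within a step is charged, so the memory is $\log_2W$ bits.

A fixed-length test outputs the label of $S_N$. A sequential test has absorbing terminal states. It stops at the first time $\tau$ at which it enters one, and outputs that state's label.

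*2) Performance Metric:* For a sequence of tests $\Phi=(\Phi_N)$, let $e_N(\theta)$ be the probability that $\Phi_N$ does not output $\mathcal A(\theta)$, and set
$$E(\Phi|\theta)=\liminf_{N\to\infty}-\frac1N\log e_N(\theta).$$
We call $\Phi$ *exponentially consistent* if this is positive for every tuple. As in [1], [4], the universality constraint on sequential tests is $\sup_\theta\mathbb E_\theta\tau\le N$.

Two tuples are *$\epsilon$-comparable* if the likelihood ratio of the symbols of one time step always lies in $[\epsilon,1/\epsilon]$. On a finite alphabet, any two tuples with full support are comparable for some $\epsilon>0$. On $\mathbb R$, piecewise constant densities give comparable tuples with different matchings.

### B. Case of Unknown Number of Matches

Here $\mathcal A(\theta)$ may have any size, and $e_N$ is defined as before. An error is a *false alarm* if $\mathcal A(\theta)$ is empty, a *false reject* if the output is empty, and a *mismatch* otherwise.

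## III. Main Results for Known Number of Matches

### A. Scoring Functions and a Basic Inequality

We use the scores of [1] on blocks of $L$ time steps, and denote the score of a pair by $f_L$. For $0<\lambda$ below the population score of every unmatched pair,
$$
\begin{aligned}
\mathbb P_\theta\{f_L>\lambda\}&\le e^{-L(I^+(\lambda)-o(1))}&&\text{for a matched pair},\\
\mathbb P_\theta\{f_L\le\lambda\}&\le e^{-L(I^-_\theta(\lambda)-o(1))}&&\text{for an unmatched pair},
\end{aligned}\tag{1}
$$
with the following positive exponents.

*1) Discrete sequences:* The score is $\mathrm{GJS}(\Omega,\Psi)=\min_V[\alpha D(\Omega\|V)+\beta D(\Psi\|V)]$, evaluated at the two types. The method of types gives (1), as in [1, Section V-B], with
$$I^+(\lambda)=\lambda,\qquad I^-_\theta(\lambda)=\min_{(i,j)\notin\mathcal A(\theta)}\ \min_{\mathrm{GJS}(\Omega,\Psi)\le\lambda}\big[\alpha D(\Omega\|P_i)+\beta D(\Psi\|Q_j)\big].$$

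*2) Continuous sequences:* Assume that the kernel is continuous with values in $[0,\Theta]$. Round every sample to the nearest point of $L^{-1}\mathbb Z\cap[-L,L]$, so that a block fits in finitely many states. Let $f_L$ be the unbiased $\mathrm{MMD}^2$ estimator on the rounded samples. Its mean is zero for a matched pair and tends to $\mathrm{MMD}^2(P_i,Q_j)$ in general.

Changing one sample of a sequence of length $\ell$ changes $f_L$ by at most $4\Theta/\ell$. With $\gamma=\min\{\alpha,\beta\}$, McDiarmid's inequality [15] therefore gives (1) with
$$I^+(\lambda)=\frac{\gamma\lambda^2}{16\Theta^2},\qquad I^-_\theta(\lambda)=\min_{(i,j)\notin\mathcal A(\theta)}\frac{\gamma(\mathrm{MMD}^2(P_i,Q_j)-\lambda)^2}{16\Theta^2}.$$

*3) The basic inequality:* Every converse that depends on $N$ comes from the next theorem.

**Theorem 1.** *Let $\theta,\theta'$ be $\epsilon$-comparable, and let $\mathcal E$ be a set of states of a $W$-state test. Let $n\ge1$, $0<\delta\le1/2$ and $\delta'>0$. If $\mathbb P_\theta\{S_n\notin\mathcal E\}\le\delta$ and $\mathbb P_{\theta'}\{S_n\in\mathcal E\}\le\delta'$, then*
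$$\log\frac n\delta\cdot\log\frac1{4\delta'}\le\frac{9nW}{\epsilon^2}.$$

The proof is in Section V-A. It follows a Neyman–Pearson tradeoff through time at about $\log(n/\delta)$ scales of error probability. With $W$ states, one observation can make substantial progress at only $O(W)$ of these scales.

### B. Fixed-Length Tests

*1) Test Design:* Split time into blocks of length $L$, and let a base test cast one vote per block. Keep a decision $\mathcal B$ and a counter $c$, initially zero. On each vote:

1. If $c=0$, replace $\mathcal B$ by the vote.
2. Increase $c$ by one if the vote equals $\mathcal B$, and decrease it by one otherwise.

At the end, output $\mathcal B$. This finds any decision $\mathcal A$ with a strict majority [13]. Indeed, consider the quantity that equals $c$ when $\mathcal B=\mathcal A$ and $-c$ otherwise. It rises by one on each vote for $\mathcal A$ and falls by at most one on any other vote.

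*2) Theoretical Benchmarks and Discussions:* Index the $M_1+M_2$ sequences by $s$, with rates $\gamma_s\in\{\alpha,\beta\}$. For an arbitrary list $T=(T_s)$ of distributions, put $D(T\|\theta)=\sum_s\gamma_sD(T_s\|\theta_s)$. A rule $\phi$ that maps such lists to decisions has Sanov exponent
$$F_\phi(\theta)=\inf\{D(T\|\theta):\phi(T)\ne\mathcal A(\theta)\}.$$

**Theorem 2.**

*(i) If $\theta,\theta'$ are $\epsilon$-comparable and have different matchings, every $W$-state fixed-length test satisfies*
$$\max\{e_N(\theta),e_N(\theta')\}\ge\tfrac14\exp\big(-3\sqrt{NW}/\epsilon\big).$$

*(ii) Let $W_N/N\to\infty$. For any sequence $\Psi$ of finite-state fixed-length tests, there are fixed-length tests $\Phi$ with at most $W_N$ states such that $E(\Phi|\theta)\ge\frac12E(\Psi|\theta)$ for every $\theta$.*

*(iii) Let $W_N/N\to\infty$, let $\mathcal X$ be finite, and let $\phi$ be a nonconstant rule. There are fixed-length tests $\Phi$ with at most $W_N$ states such that, for every $\theta$ whose smallest probability is $p>0$,*
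$$E(\Phi|\theta)\ge F_\phi(\theta)\Big(1-13\sqrt{F_\phi(\theta)/p}\Big).$$

*(iv) Let $\mathcal X$ be finite and $N^a\le W_N\le N$ for some $a>0$. There are a constant $C$ and fixed-length tests with at most $W_N$ states such that, for every $\theta$ and all large $N$,*
$$e_N(\theta)\le\exp\big(-\sqrt{NW_N}/\log^CN\big).$$

The proof is in Section V-B. By (i), exponential consistency requires $\liminf W_N/N>0$. Part (iv) shows that the rate $\sqrt{NW}$ is correct up to logarithmic factors.

On finite alphabets, (ii) and (iii) apply both to Zhou's sorting test [1, Algorithm 1] and to exhaustive search. By (iii), almost the entire exponent survives when it is small compared with $p$.

For continuous sequences, sort the rounded scores. A difference of two scores involves at most four sequences and again has bounded differences $4\Theta/\ell$, because the within-sequence term of a shared sequence cancels. The sorting test thus has exponent at least $\gamma\mu^2/(32\Theta^2)$, where $\mu$ is the least $\mathrm{MMD}^2$ of an unmatched pair. Half of this still exceeds the bound $\gamma\mu^2/(128\Theta^2)$ of [1, Theorem 1].

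### C. Sequential Tests

*1) Test Design:* A *proposer* reads $L_0$ steps and outputs a candidate $\mathcal B$. A *verifier*, given $\mathcal B$, reads $L$ steps and either passes or fails. Fix $\eta\in(0,1/12]$ and put $J=\lceil\eta^{-2}\log N\rceil$. The test repeats the following round.

1. Run the proposer.
2. Run $G$ groups of $J$ verifications, where $G$ is the largest integer with $L_0+GJL\le(1-2\eta)N$.
3. If more than $2\eta J$ verifications fail in some group, wait for the next round. Otherwise stop and output $\mathcal B$.

The failure counter is reset after each group, so it has only $O(\eta^{-2}\log N)$ values.

*2) Theoretical Benchmarks and Discussions:* Define
$$R(P,Q)=-(\alpha+\beta)\log\int(dP)^{\frac\alpha{\alpha+\beta}}(dQ)^{\frac\beta{\alpha+\beta}},\qquad E^*(\theta)=\min_{\mathcal B\ne\mathcal A(\theta)}\sum_{(i,j)\in\mathcal B}R(P_i,Q_j),$$
where $\mathcal B$ ranges over matchings of size $K$. On a finite alphabet, $R(P,Q)=\min_V[\alpha D(V\|P)+\beta D(V\|Q)]$.

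**Theorem 3.**

*(i) Let $\theta,\theta'$ be $\epsilon$-comparable. If a $W$-state sequential test has $\mathbb E_\theta\tau\le N$ and $e_N(\theta)\le1/4$, then*
$$\mathbb P_{\theta'}\{\text{output is }\mathcal A(\theta)\}\ge\frac14\exp\Big(-\frac{36NW}{\epsilon^2\log(8N)}\Big).$$

*(ii) Let $W_N/\log N\to\infty$. There are sequential tests $\Phi$ with at most $W_N$ states that satisfy the universality constraint for all large $N$, and have $E(\Phi|\theta)\ge E^*(\theta)$ for every $\theta$.*

The proof is in Section V-C. By (i), exponential consistency under the universality constraint requires $\liminf W_N/\log N>0$.

For finite alphabets and full support, $E^*$ is the optimal exponent under that constraint with unlimited memory [4]. It is at least the exponent $I^-_\theta(0)=\min_{(i,j)\notin\mathcal A(\theta)}R(P_i,Q_j)$ obtained in [1]. Part (ii) also holds on $\mathbb R$, where it needs no kernel.

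### D. Large Databases

The preceding results fix the databases and let $N$ grow. We now let $M=M_1$ grow as well. Call a tuple *$\Delta$-separated* if $\|P_i-Q_j\|_\infty\ge\Delta$ for every unmatched pair.

Let $b_{\rm f}$ be the least number of bits of a fixed-length test with $e_N(\theta)\le e^{-NE}$ at all $\Delta$-separated tuples. Define $b_{\rm s}$ in the same way for sequential tests that also have $\mathbb E_\theta\tau\le N$ at those tuples.

**Theorem 4.** *Fix a finite $\mathcal X$, the integers $\alpha,\beta,K$, and numbers $0<\Delta\le1/(K+3)$ and $0<E\le\Delta^2/64$. There are $c,C>0$ such that, for all large $M$, all $K\le M_2\le M$ and all $N\ge M^3$,*
$$
\begin{aligned}
c(M+\log N)&\le b_{\rm f}\le CM\log\log M+\log_2N,\\
c(\log M+\log\log N)&\le b_{\rm s}\le C\log M+\log_2\log N.
\end{aligned}
$$

The proof is in Section V-D. A fixed-length test must keep watching every sequence. A sequential test can search briefly and then watch only the $K$ proposed pairs.

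## IV. Main Results for Unknown Number of Matches

### A. Fixed-Length Tests

The proofs of Theorem 2(i)–(iii) do not use $K$, so those statements remain valid. Apply (ii) to the threshold test [1, Algorithm 3], and suppose that every unmatched pair has population score above the threshold $\lambda>0$. By (1), $\omega(N)$ states give false alarm exponent at least $\frac12I^-_\theta(\lambda)$. When matches exist, the total error has exponent at least $\frac12\min\{I^+(\lambda),I^-_\theta(\lambda)\}$.

### B. Sequential Tests

Theorem 3(i) also remains valid, and its threshold is again attained.

**Theorem 5.** *Use either score of Section III-A. Let $0<\lambda_1\le\lambda_2$ and $W_N/\log N\to\infty$. There are sequential tests with at most $W_N$ states that have the following properties at every $\theta$ whose unmatched pairs all have population score above $\lambda_2$.*

- *The expected stopping time is at most $N$ once $N$ is large enough, depending on $\theta$.*
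- *If there is no match, the false alarm exponent is at least $I^-_\theta(\lambda_1)$.*
- *Otherwise, the false reject exponent is at least $I^+(\lambda_2)$, and the mismatch exponent is at least $\min\{I^-_\theta(\lambda_1),I^+(\lambda_2)\}$.*

The proof is in Section VI-A. These exponents equal those of [1, Theorem 4] for discrete sequences and exceed them for continuous sequences.

Let $b^{\rm u}_{\rm f}$ and $b^{\rm u}_{\rm s}$ be defined as in Section III-D, with any number of matches allowed.

**Theorem 6.** *Fix a finite $\mathcal X$, the integers $\alpha,\beta$, and numbers $0<\Delta\le1/4$ and $0<E\le\Delta^2/64$. There are $c,C>0$ such that, for all large $M$, all $1\le M_2\le M$ and all $N\ge M^3$,*
$$
\begin{aligned}
c(M+\log N)&\le b^{\rm u}_{\rm f}\le CM\log\log M+\log_2N,\\
c(M+\log\log N)&\le b^{\rm u}_{\rm s}\le CM\log\log M+\log_2\log N.
\end{aligned}
$$

The proof is in Section VI-B. The term $\log M$ of Theorem 4 becomes $M$ because the test must also confirm that no further match exists.

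## V. Proofs for Known Number of Matches

### A. Proof of Theorem 1 (Basic Inequality)

Write $\mathbb P,\mathbb E$ for probability and expectation under $\theta$, and $\mathbb E'$ for expectation under $\theta'$. Under either tuple, $(S_t)$ is a Markov chain. By comparability, every $g\ge0$ satisfies
$$\epsilon\,\mathbb E[g(S_{t+1})|S_t=s]\le\mathbb E'[g(S_{t+1})|S_t=s]\le\epsilon^{-1}\mathbb E[g(S_{t+1})|S_t=s].\tag{2}$$

*1) The acceptance martingale.* Let $p_t(s)=\mathbb P\{S_n\in\mathcal E|S_t=s\}$. Under $\theta$, the process $p_t(S_t)$ is a martingale that starts at $p_0\ge1-\delta$ and ends in $\{0,1\}$. Put
$$v_t=\mathbb E\Big(\sqrt{p_{t+1}(S_{t+1})}-\sqrt{p_t(S_t)}\Big)^2.$$
Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, the quantity $\mathbb E[p_t(S_t)\log p_t(S_t)]$ increases by at least $v_t$ from time $t$ to time $t+1$. Hence
$$\sum_{t<n}v_t\le-p_0\log p_0\le1-p_0\le\delta.\tag{3}$$

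*2) The potential.* For $0<u\le1/4$, define
$$Z_t(u)=\min\big\{\mathbb E'\psi(S_t):\ 0\le\psi\le p_t,\ \ \mathbb E[(p_t-\psi)(S_t)]\le u\big\}.$$
Then $Z_0(u)=p_0-u\ge1/4$. Taking $\psi=p_n$ gives $Z_n(u)\le\delta'$.

Fix $t$ and $u$, and let $\psi$ attain $Z_{t+1}(u)$. The function $s\mapsto\mathbb E[\psi(S_{t+1})|S_t=s]$ is feasible at time $t$. The first inequality of (2) therefore gives
$$Z_{t+1}(u)\ge\epsilon Z_t(u).\tag{4}$$

*3) A better bound at most scales.* Give state $s$ the weight $\rho(s)=\mathbb P\{S_t=s\}\,p_t(s)$. The weights sum to $p_0>u$. List the states by increasing weight. Call the longest initial segment of total weight at most $u$ *light*, and the remaining states *heavy*.

Let $m_t(u)$ be the least weight of a heavy state. This weight and the light weights together exceed $u$, and none of them exceeds $m_t(u)$. Moreover, a state $s$ is the first heavy state only for $u$ in an interval of length $\rho(s)$. Consequently
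$$m_t(u)\ge\frac uW,\qquad\int_0^{1/4}\frac{du}{m_t(u)}\le W.\tag{5}$$

Let $s$ be heavy. Using $(x-y)^+\le2\sqrt x\,|\sqrt x-\sqrt y|$ and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E\big[(p_t(s)-\psi(S_{t+1}))^+\big|S_t=s\big]
&\le\mathbb E\big[(p_{t+1}-\psi)(S_{t+1})\big|S_t=s\big]+\mathbb E\big[(p_t(s)-p_{t+1}(S_{t+1}))^+\big|S_t=s\big]\\
&\le\frac u{\mathbb P\{S_t=s\}}+2\sqrt{\frac{p_t(s)\,v_t}{\mathbb P\{S_t=s\}}}\\
&\le p_t(s)\,a_t(u),
\end{aligned}
$$
where
$$a_t(u)=\frac u{m_t(u)}+2\sqrt{\frac{v_t}{m_t(u)}}.$$
By the second inequality of (2), $\mathbb E'[\psi(S_{t+1})|S_t=s]\ge(1-a_t(u)/\epsilon)\,p_t(s)$. The function that equals $p_t$ on heavy states and zero on light states is feasible at time $t$. Thus
$$Z_{t+1}(u)\ge(1-a_t(u)/\epsilon)\,Z_t(u).\tag{6}$$

*4) Averaging over scales.* For $x\ge0$ we have $-\log\max\{\epsilon,1-x\}\le x/\epsilon$. Combining (4) and (6) over all $t$ gives
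$$\log\frac1{4\delta'}\le\epsilon^{-2}\sum_{t<n}a_t(u).$$
Integrate against $du/u$ over $[\delta/(4n),1/4]$. By (5), and then by (3) and the Cauchy–Schwarz inequality,
$$\epsilon^2\log\frac n\delta\,\log\frac1{4\delta'}\le nW+8\sqrt{\frac{nW}\delta}\sum_{t<n}\sqrt{v_t}\le nW+8n\sqrt W\le9nW.\qquad\blacksquare$$

### B. Proof of Theorem 2 (Fixed-Length Tests)

*1) Part (i).* Let $\mathcal E$ consist of the states labeled $\mathcal A(\theta)$. Suppose that both error probabilities are at most $\delta$, where $0<\delta<1/4$. Theorem 1 with $n=N$ and $\delta'=\delta$ gives $\log^2(1/(4\delta))\le9NW/\epsilon^2$, as required.

*2) Part (ii).* Use $\Psi_L$ as the base test on $b=\lfloor N/L\rfloor$ blocks. Suppose that it has $w_L$ states and error probability $\bar e_L(\theta)$. The resulting test has at most $w_L^2(b+1)$ states. It errs only if at least half of the blocks err, so
$$e_N(\theta)\le2^b\,\bar e_L(\theta)^{b/2}.\tag{7}$$
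Let $L=o(N)$ tend to infinity slowly enough that $w_L^2(b+1)\le W_N$. Then (7) gives the claim.

*3) Part (iii).* We weight each vote by its distance from the decision boundary. Define
$$d(T,T')^2=2\sum_s\gamma_s\omega_s^2,\qquad\omega_s=\arccos\sum_x\sqrt{T_s(x)T'_s(x)}\in[0,\pi/2].$$
This is a geodesic metric, since it is a product of spherical metrics on positive orthants.

We first show that $D=D(T\|\theta)$ and $d=d(T,\theta)$ satisfy
$$D\ge d^2/3,\qquad|D-d^2|\le d^3/\sqrt p.\tag{8}$$
Put $y=\sqrt{T_s(x)/\theta_s(x)}-1$ and $d_0^2=2\sum_{s,x}\gamma_s\theta_s(x)y^2$. Then
$$D=\sum_{s,x}\gamma_s\theta_s(x)g(y),\qquad g(y)=2(1+y)^2\log(1+y)-2y-y^2.$$
Since $4y\le g'(y)\le4y+4y^2$, we have $|g(y)-2y^2|\le\frac43|y|^3$. Also $|y|\le d_0/\sqrt{2p}$, so $|D-d_0^2|\le d_0^3/(2\sqrt p)$. The Hellinger lower bound on KL divergence gives $D\ge d_0^2/2$.

Finally, $d_0^2=2\sum_s\gamma_s(2-2\cos\omega_s)$, and $0\le\omega^2-(2-2\cos\omega)\le\omega^4/12$. Hence $0\le d^2-d_0^2\le\min\{d^2/4,d^3/10\}$, and (8) follows.

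Let $w(T)$ be the distance from $T$ to $\{T':\phi(T')\ne\phi(T)\}$. A block with types $T$ casts $\lfloor Lw(T)\rfloor$ votes for $\phi(T)$. The counter has $O(N)$ values, so the test fits in $W_N$ states if $L\to\infty$ slowly enough.

Write $F=F_\phi(\theta)$ and $\mathcal A=\mathcal A(\theta)$. We may assume $0<13\sqrt{F/p}<1$. Let $r$ be the distance from $\theta$ to $\{\phi\ne\mathcal A\}$, and put $z=r/\sqrt p$. By (8),
$$r^2/3\le F\le r^2(1+z).$$
In particular, $r>0$ and $6z<1$.

If $\phi(T)=\mathcal A$, the triangle inequality gives $w(T)\ge r-d(T,\theta)$. If $\phi(T)\ne\mathcal A$, consider the geodesic from $\theta$ to $T$. Its points at distance less than $r$ from $\theta$ have decision $\mathcal A$, so $-w(T)\ge r-d(T,\theta)$. An error therefore requires the average of $d(T,\theta)$ over the blocks to be at least $r-1/L$.

For every $T$,
$$D\ge(1-6z)(2rd-r^2).$$
For $d\le6r$, this follows from the second bound in (8) and $d^2\ge2rd-r^2$. For $d>6r$, it follows from the first bound. So on an error, the block average of $D$ is at least $(1-6z)r^2-o(1)$.

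There are $e^{O(N\log L/L)}=e^{o(N)}$ sequences of block types, and each has probability at most $\exp(-L\sum_{\rm blocks}D)$. The exponent is therefore at least
$$(1-6z)r^2\ge(1-7z)F\ge F\big(1-13\sqrt{F/p}\big).$$

*4) Part (iv).* Take $L=\lceil\log^2N\rceil$, and let each block vote for the $K$ pairs with the smallest GJS scores. This uses $(\log N)^{O(1)}$ states. By (1), a block errs with probability at most $e^{-c_\theta L}$ for some $c_\theta>0$ and all large $N$.

Let $H$ be the number of matchings, and assign to each its own stretch of $b=\lfloor N/(HL)\rfloor$ blocks. Put $k=\lfloor W_N/\log^{C'}N\rfloor$ and $G=\lfloor\frac12\sqrt{b/k}\rfloor$. In each stretch form $G$ groups of $2kG$ blocks. A matching *qualifies* if it receives at least $k$ votes in every group of its stretch. Output the last matching that qualifies, or an arbitrary one if none does.

For a large constant $C'$, we have $G\ge1$ and the test fits in $W_N$ states. A wrong matching can qualify, or the true one fail to qualify, only if at least $kG$ blocks err. Thus $e_N(\theta)\le(Ne^{-c_\theta L})^{kG}\le e^{-kG}$ for large $N$. Since $kG\ge\sqrt{kb}/4$, the claim follows. $\blacksquare$

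### C. Proof of Theorem 3 (Sequential Tests)

*1) Part (i).* Let $\mathcal E$ consist of the terminal states labeled $\mathcal A(\theta)$. Markov's inequality gives $\mathbb P_\theta\{S_{4N}\notin\mathcal E\}\le1/4+1/4$. Apply Theorem 1 with $n=4N$ and $\delta=1/2$.

*2) Analysis of the rounds.* Let $\pi_{\mathcal B}$ be the probability that one verification of $\mathcal B$ passes.

**Lemma 1.** *Suppose that the proposer and the verifier each use at most $w$ states, including storage of the candidate. Suppose also that $N\ge2$ and $\max\{L_0,JL\}\le\eta N$. Then the test of Section III-C has at most $w(J+3)$ states.*

*Consider a tuple at which, with probability at least $1-\eta$, the proposer outputs a candidate with $\pi_{\mathcal B}\ge1-\eta$. Then $\mathbb E\tau\le N$, and every set $\mathcal D$ of candidates satisfies*
$$\mathbb P\{\text{output}\in\mathcal D\}\le2^{1+N/L}\max_{\mathcal B\in\mathcal D}\pi_{\mathcal B}^{(1-6\eta)N/L}.\tag{9}$$

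*Proof.* There are at most $w(J+1)$ working states, $w$ terminal states and one waiting state.

If $\pi_{\mathcal B}\ge1-\eta$, Hoeffding's inequality bounds the probability that a group has too many failures by $e^{-2\eta^2J}\le N^{-2}$. Some group does so with probability at most $1/N\le\eta$. A round therefore stops with probability at least $1-2\eta$. Rounds are independent and last at most $(1-2\eta)N$ steps, so $\mathbb E\tau\le N$.

By the choice of $G$, we have $(1-4\eta)N\le GJL\le N$. A candidate is output only if at least $(1-2\eta)GJ\ge(1-6\eta)N/L$ verifications pass. Condition on the candidate and take a union bound over the set of passing verifications. The expected number of rounds is at most two, which gives (9). $\square$

*3) Part (ii).* Choose refining finite partitions $\mathcal X_m$ that generate the Borel sets. For a finite alphabet, use singletons. For $m\ge12$, put $\eta=1/m$ and compute all types on $\mathcal X_m$.

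Choose $L_0=L=L_m$ so large that $|\mathcal X_m|\log L_m/L_m\to0$ and the following holds at every tuple. With probability at least $1-\eta$, all types of a block are within $\eta/8$ of their quantized distributions in total variation.

The proposer outputs a matching of size $K$ whose paired types are within $\eta/4$, or an arbitrary matching if there is none. The verifier passes if all paired types are within $\eta$.

When the proposer's types are accurate, the true matching is eligible. Every eligible matching then pairs quantized distributions that are within $\eta/2$, so it has $\pi_{\mathcal B}\ge1-\eta$. Lemma 1 thus applies at every tuple, which gives the universality constraint.

If $\mathrm{TV}(\Omega,\Psi)\le\eta$, there are distributions $V,\Omega',\Psi'$ with $\Omega=(1-\eta)V+\eta\Omega'$ and $\Psi=(1-\eta)V+\eta\Psi'$. The entropy of such a mixture exceeds the average entropy by at most $h(\eta)$. Hence, for any $P,Q$ on $\mathcal X_m$,
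$$\alpha D(\Omega\|P)+\beta D(\Psi\|Q)\ge(1-\eta)R(P,Q)-(\alpha+\beta)h(\eta).$$
The pairs of a matching use disjoint sequences. Writing $R_m$ for $R$ after quantization, the method of types gives
$$-\frac1{L_m}\log\pi_{\mathcal B}\ge(1-\eta)\sum_{(i,j)\in\mathcal B}R_m(P_i,Q_j)-o(1).$$
The quantized densities of $P_i$ and $Q_j$ with respect to $(P_i+Q_j)/2$ are bounded martingales. Therefore $R_m(P_i,Q_j)\to R(P_i,Q_j)$.

For fixed $m$, the test has $O(\log N)$ states. Let $m\to\infty$ slowly enough that it has at most $W_N$ states and the conditions of Lemma 1 hold. Then (9) gives the exponent $E^*(\theta)$. $\blacksquare$

### D. Proof of Theorem 4 (Large Databases)

*1) Upper bounds.* Take $L=\lceil16\Delta^{-2}\log(4|\mathcal X|M^2)\rceil$. Call a pair *close* if its block types are at $\ell_\infty$ distance below $\Delta/2$. By Hoeffding's inequality, the close pairs differ from $\mathcal A(\theta)$ with probability at most
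$$4|\mathcal X|M^2e^{-L\Delta^2/8}\le e^{-L\Delta^2/16}\le1/12.\tag{10}$$

For the fixed-length test, each block votes for its set of close pairs. The block types take $O(M\log\log M)$ bits. By (7) and (10), the error is at most $e^{-N\Delta^2/64}$ for large $M$.

For the sequential test, take $\eta=1/12$. The proposer examines the pairs one at a time, each on a fresh block. It records the first $K$ close pairs, padding the list if necessary. This takes at most $M^2L\le\eta N$ steps, and (10) still bounds its error.

The verifier passes if all $K$ recorded pairs are close. Both procedures use $O(\log M)$ bits. The true matching has $\pi_{\mathcal B}\ge1-\eta$. A wrong candidate contains an unmatched pair, so it has $\pi_{\mathcal B}\le e^{-L\Delta^2/16}$. Lemma 1 now gives the stopping time, error and memory bounds.

*2) Hard tuples.* Let $U_a$ put mass $a$ on one fixed symbol and spread the rest uniformly. Set $g=1/(K+3)$, and define $\theta_0$ as follows.

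- For $k<K$, let $P_k=Q_k=U_{(k+1)g}$. Let $Q_K=U_{(K+1)g}$.
- For $i\ge K$, let the $P_i$ be distinct distributions $U_a$ with $a\in[g/2,g]$.
- For $j>K$, let the $Q_j$ be distinct distributions $U_a$ with $a\in[1-g,1-g/2]$.

This auxiliary tuple has $K-1$ matches. For $K\le i\le M$, obtain $\theta_i$ from it by replacing $P_i$ with $Q_K$.

All these tuples are $\Delta$-separated, and the $\theta_i$ have distinct matchings of size $K$. Any two of the tuples differ in at most two sequences. They are therefore $\epsilon$-comparable for some $\epsilon$ that does not depend on $M$.

Theorems 2(i) and 3(i), applied to $\theta_K$ and $\theta_{K+1}$, give $W=\Omega(N)$ for fixed-length tests and $W=\Omega(\log N)$ for sequential tests. Every test also needs $M-K+1$ states for its possible answers. This proves the lower bound on $b_{\rm s}$.

*3) The term $M$.* We follow [12]. Let $\mathsf P_i$ be the law of $(S_0,\dots,S_n)$ under $\theta_i$. We claim that
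$$\sum_{i=K}^MD(\mathsf P_0\|\mathsf P_i)\le\frac{n\log W}{2\epsilon^3}.\tag{11}$$

Work under $\theta_0$ and condition on the previous state. Let $X_i$ be the new symbols of sequence $i$, and let $S$ be the next state. The likelihood ratio of $S$ under $\theta_i$ is $\ell=\mathbb E[\ell_i(X_i)|S]$, where $\ell_i\in[\epsilon,1/\epsilon]$ is that of $X_i$.

The divergence for this step is
$$\mathbb E[\ell-1-\log\ell]\le\frac{\mathbb E(\ell-1)^2}\epsilon\le\frac{\mathbb E\,\mathrm{TV}(P_{X_i|S},P_{X_i})^2}{\epsilon^3}\le\frac{I(X_i;S)}{2\epsilon^3},$$
where the last step is Pinsker's inequality. The $X_i$ are independent, so $\sum_iI(X_i;S)\le\log W$. The chain rule gives (11).

Take $n=N$. For all but at most one $i$, the output differs from $\mathcal A(\theta_i)$ with probability at least $1/2$ under $\theta_0$. Under $\theta_i$, that event has probability at most $e^{-NE}$. Data processing gives $D(\mathsf P_0\|\mathsf P_i)\ge NE/2-\log2$ for these $i$. By (11), $\log W=\Omega(M)$, which completes the lower bound on $b_{\rm f}$. $\blacksquare$

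## VI. Proofs for Unknown Number of Matches

### A. Proof of Theorem 5 (Sequential Tests)

Take $L_0=L$. The proposer outputs the pairs with $f_L\le\lambda_1$. The verifier passes $\mathcal B$ if all its pairs have $f_L\le\lambda_1$ and all other pairs have $f_L>\lambda_2$.

By (1), the true set is proposed, and passes, except with probability exponentially small in $L$. Lemma 1 therefore applies with $\eta=1/L$ once $L$ is large. Let $L\to\infty$ slowly enough to meet its conditions and the bound $W_N$.

If $\mathcal B$ contains an unmatched pair, (1) gives $\pi_{\mathcal B}\le e^{-L(I^-_\theta(\lambda_1)-o(1))}$. If it omits a matched pair, then $\pi_{\mathcal B}\le e^{-L(I^+(\lambda_2)-o(1))}$. A false alarm is of the first kind, a false reject is of the second, and a mismatch is of at least one. Inequality (9) gives the three exponents. $\blacksquare$

### B. Proof of Theorem 6 (Large Databases)

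*1) Upper bounds.* The fixed-length test of Section V-D does not use $K$.

For the sequential test, the proposer outputs the close pairs of one block. It stores this set through the block types, in $O(M\log\log M)$ bits. The verifier passes if a fresh block has the same close pairs. The claim follows from (10) and Lemma 1 with $\eta=1/12$.

*2) Lower bounds.* A test for an unknown number of matches is also a test for $K=1$. Theorem 4 thus gives the bound on $b^{\rm u}_{\rm f}$ and the term $\log\log N$ in $b^{\rm u}_{\rm s}$.

Use the tuples of Section V-D with $K=1$. Now $\theta_0$ is itself an admissible tuple with no match. Under $\theta_0$, a sequential test stops by time $4N$ with empty output with probability at least $1/2$. Under each $\theta_i$, that event has probability at most $e^{-NE}$. Data processing and (11) with $n=4N$ give
$$M\Big(\frac{NE}2-\log2\Big)\le\frac{2N\log W}{\epsilon^3}.$$
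Hence $\log W=\Omega(M)$. $\blacksquare$

## VII. Conclusion

For one-pass tests with a free clock, exponential consistency begins at order $N$ states for fixed-length tests and at order $\log N$ states for sequential tests. For large separated databases on a fixed alphabet, memory sublinear in the number of sequences is compatible with a fixed exponent only when the test is sequential and knows the number of matches.

Two gaps remain. We do not know whether $\omega(N)$ states can retain the entire fixed-length exponent at every tuple. We also do not know whether the factor $\log\log M$ in Theorems 4 and 6 is necessary.
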